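# A 3-Approximation for Balanced Clustering with Arbitrarily Small Violation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the weighted balanced $k$-center problem, the demands of points in a metric space are assigned to $k$ centers of capacity $L$, so that the longest assignment is as short as possible. The best known approximation factor has been 5 since 1996. We show that an arbitrarily small surplus of either resource brings it down to 3. For every fixed $\varepsilon>0$, we give deterministic polynomial-time 3-approximation algorithms that use either $(1+\varepsilon)k$ centers of capacity $L$, or $k$ centers of capacity $\lceil(1+\varepsilon)L\rceil$. They work in every metric space. They also solve the more general $k$-supplier version, where the factor 3 is optimal unless P = NP. With no violation at all, we serve all but an $\varepsilon$ fraction of the demand within 3 times the optimum, and the rest within 7 times the optimum.

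## 1 Introduction

Many applications of clustering limit the size of a cluster, for example because each cluster has to fit on one machine. Such a limit couples distant parts of the input: one overloaded center can force a long chain of reassignments.

In the *weighted balanced $k$-center* problem, we are given a set $S$ of elements in a metric space, each with a demand. We open $k$ centers of capacity $L$ at points of $S$ and distribute the demands among them. The goal is to minimize the largest distance between an element and a center serving it. A demand may be split, and a point may host several centers (*soft* capacities). In the *$k$-supplier* version, the centers are chosen from a separate set of sites.

Without capacities, the best possible factors are 2 for $k$-center and 3 for $k$-supplier [10, 13, 14]. The basic question is how much more has to be paid for the capacities. It also matters for distributed algorithms, whose guarantees depend on the factor of a centralized subroutine.

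**Related Work.** Bar-Ilan *et al.* [3] gave the first constant-factor algorithm for capacitated $k$-center. Khuller and Sussmann [15] obtained the factor 5 for soft capacities, and 6 when the centers must be distinct (*hard* capacities). Their technique gives 7 for the soft supplier version. We know of no published improvement of these bounds. They also showed that the factor 2 is attainable for $k$-center if the total capacity is doubled.

For non-uniform capacities, Cygan *et al.* [8] gave a constant factor, and proved a lower bound of 3 even when every capacity is $0$ or $L$. An *et al.* [1] obtained the factor 9 in general and 6 for capacities in $\{0,L\}$, and asked whether 3 can be reached. With uniform soft capacities, the factors 2 and 3 are attainable in time exponential in $k$ [11].

Violating one resource by a factor $1+\varepsilon$ is a standard relaxation in capacitated clustering. For $k$-median, see Li [16], Byrka *et al.* [5], and the recent papers [6, 7].

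Bateni *et al.* [4] initiated the distributed study of balanced clustering. Mirjalali and Zarrabi-Zadeh [17] obtained the factor $5+\varepsilon$ in metrics of bounded doubling dimension. Their reduction loses almost nothing, so the centralized factor is the bottleneck. Their paper is the starting point of ours.

**Our Results.** Let $\mathrm{OPT}$ be the optimal cost with $k$ centers of capacity $L$. For every fixed $\varepsilon\in(0,1]$, in any metric space and for both versions of the problem, we compute each of the following in deterministic polynomial time.

| | Centers | Capacity | Distance to the assigned center |
|---|---|---|---|
| Theorem 1 | $(1+\varepsilon)k$ | $L$ | $3\,\mathrm{OPT}$ |
| Theorem 3 | $k$ | $\lceil(1+\varepsilon)L\rceil$ | $3\,\mathrm{OPT}$ |
| Theorem 4 | $k$ | $L$ | $3\,\mathrm{OPT}$ for a $1-\varepsilon$ fraction of the demand, $7\,\mathrm{OPT}$ for all |

For the supplier version, the factor 3 is optimal even with these relaxations (Theorem 2). Thus, under an arbitrarily small violation, uniform soft capacities do not change the approximability of $k$-supplier. For $k$-center, the known lower bound remains 2. We do not improve the worst-case factor when no violation is allowed.

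With either violation, we also obtain the factor 4 for $k$-center with hard capacities, and a distributed $(3+\varepsilon)$-approximation in doubling metrics.

The algorithms of [1, 15] pass leftover demand along a tree, and the length of the tree edges enters their approximation factor. We instead remove the neighborhoods of at most $\varepsilon k$ induced paths, after which the remaining components can be solved exactly. We show that these local solutions can be fixed without harming the global solution. The rest of the demand is assigned fractionally along the paths, and rounding costs only one center per path.

The paths are grown by the argument of Gyárfás [12], which has been used to find separators for the independent set problem [2]. Section 4 adapts two ideas of [15]: setting aside underloaded centers, and passing remainders toward a root.

Section 2 fixes the notation. Section 3 presents the algorithm with extra centers, and Section 4 presents the algorithms with $k$ centers. Section 5 treats hard capacities and distributed data.

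## 2 Preliminaries

The input consists of a set $S$ of elements and a set $F$ of sites in a metric space $(U,d)$, a positive integer demand $w(x)$ for each $x\in S$, and positive integers $k$ and $L$. The $k$-center version is the case $F=S$. We write $n=|S|+|F|$ and $w(K)=\sum_{x\in K}w(x)$, and assume $w(S)\le kL$. Running times omit factors polynomial in $k$ and $\log L$.

A *clustering with capacity $M$* consists of a multiset $D$ of sites and an assignment $A:S\times D\to\mathbb N_0$ such that

$$\sum_{f\in D}A(x,f)=w(x)\quad(x\in S),\qquad \sum_{x\in S}A(x,f)\le M\quad(f\in D).$$

Its cost is the largest $d(x,f)$ with $A(x,f)>0$. All our capacities are integers. By the integrality of flows, it therefore suffices to construct fractional assignments.

Fix a radius $r$ such that every element has a site within distance $r$.

**Definition 1.** *The graph $G$ has vertex set $S$, and two distinct elements are adjacent if some site is within distance $r$ of both. We write $N[\cdot]$ for closed neighborhoods in $G$. Two sets are* separated *if they are disjoint and no edge joins them.*

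By the triangle inequality,

$$\text{a site within distance $r$ of $x$ is within distance $3r$ of all of $N[x]$.}\tag{1}$$

For a function $z$ on $S$, let $|z|=\sum_x z(x)$, and let $\operatorname{supp}z$ be its support.

**Definition 2.** *A* cluster *is a nonzero function $c:S\to\mathbb N_0$ with $|c|\le L$ whose support lies within distance $r$ of some site $f(c)$. Its* reach *is $N[\operatorname{supp}c]$. A* cover *of $K\subseteq S$ is a multiset of clusters whose sum is $w$ on $K$ and zero elsewhere. The minimum size of a cover of $K$ is denoted by $\kappa(K)$.*

The support of a cluster is a clique of $G$, and its reach lies within distance $3r$ of $f(c)$. The function $\kappa$ is monotone. It is additive over pairwise separated sets, since no cluster meets two of them. We abbreviate $\kappa=\kappa(S)$.

Given an integer $t\ge1$, call $K$ *small* if $\kappa(K)\le t$, and *large* otherwise. In time $n^{O(t)}$ we can decide whether $K$ is small and, if so, find a minimum cover. To do this, we try every multiset of at most $t$ sites and solve a flow problem.

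As in [14], we run each algorithm for all element–site distances $r$, abandoning any run that exceeds the allowed number of centers. We return the result for the smallest successful $r$. For $r=\mathrm{OPT}$ we have $\kappa\le k$. Hence, it is enough to bound the number of centers in terms of $\kappa$, and the cost in terms of $r$.

## 3 Balanced Clustering with $(1+\varepsilon)k$ Centers

Our algorithm first breaks $G$ into small components, using Algorithm 1. The preference in line 3 is needed only for Theorem 4.

---

**Algorithm 1** Path Separation

**Input:** The graph $G$ and an integer $t\ge 1$
**Output:** A family of paths and a set $R\subseteq S$

1. Set $R=S$.
2. **while** $G[R]$ has a large component $C_0$ **do**
3. &emsp;Choose $v_1\in C_0$, adjacent to $S\setminus R$ if possible. Set $i=1$.
4. &emsp;**while** $G[C_{i-1}\setminus N[v_i]]$ has a large component $C_i$ **do**
5. &emsp;&emsp;Choose $v_{i+1}\in C_{i-1}\cap N[v_i]$ with a neighbor in $C_i$. Increase $i$ by one.
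6. &emsp;Record the path $v_1,\dots,v_i$, and delete $N[\{v_1,\dots,v_i\}]$ from $R$.
7. **return** the recorded paths and $R$.

---

**Lemma 1.** *Algorithm 1 runs in time $n^{O(t)}$. It returns $p\le\kappa/t$ induced paths, which are pairwise separated. If $Q$ is the set of their vertices, then $R=S\setminus N[Q]$, and every component of $G[R]$ is small.*

*Proof.* Consider one iteration of the outer loop, with $R$ as at its start. By induction, $C_i$ is a component of $G[R\setminus N[\{v_1,\dots,v_i\}]]$.

The set $C_{i-1}$ is connected and meets $N[v_i]$, so $C_i$ is a proper subset of it. Hence $C_i$ has a neighbor in $C_{i-1}\setminus C_i$, and this neighbor must belong to $N[v_i]$. The choice in line 5 is therefore possible.

We have $v_{i+1}\ne v_i$, since $v_i$ has no neighbor in $C_i$. Moreover, $v_{i+1}\in C_{i-1}$ lies outside $N[\{v_1,\dots,v_{i-1}\}]$. Thus the path is induced. It lies in $R$, so it is separated from all earlier paths. Both loops shrink their sets, which gives the running time. The claims about $R$ follow from lines 2 and 6.

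To bound $p$, call $C_{q-1}$ the *witness* of the path $v_1,\dots,v_q$. Every witness is large and connected. The witness $C'$ of a later path lies in $R\setminus N[\{v_1,\dots,v_q\}]$. Since $C_{q-1}$ is a component of $G[R\setminus N[\{v_1,\dots,v_{q-1}\}]]$, the set $C'$ is either contained in $C_{q-1}$ or separated from it. In the first case, $G[C_{q-1}\setminus N[v_q]]$ would have a large component, contrary to the termination of the inner loop. So the witnesses are pairwise separated, and $pt\le\kappa$. □

We next define two families of clusters, which we call *seeds*:

- $X_0$ is a minimum cover of $R$. It is the union of minimum covers of the components of $G[R]$.
- $X_1$ has one cluster for each odd-indexed vertex $v_1,v_3,\dots$ of each path. This cluster consists of one unit of demand of that vertex.

Let $X=X_0\cup X_1$. The next lemma shows that the seeds can stand in for distinct clusters of any global solution.

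**Lemma 2.** *For every cover $O$ of $S$, there is an injection $\pi:X\to O$ such that the supports of $c$ and $\pi(c)$ intersect. In particular, $\operatorname{supp}\pi(c)$ is contained in the reach of $c$.*

*Proof.* We first verify Hall's condition for $X_0$. Let $Y\subseteq X_0$, let $K$ be the union of the supports of the clusters in $Y$, and let $O_Y$ consist of the clusters of $O$ that meet $K$.

The restrictions of the clusters of $O_Y$ to $K$ form a cover of $K$. The nonzero restrictions of the clusters of $X_0\setminus Y$ to $R\setminus K$ form a cover of $R\setminus K$. Together they cover $R$. By the minimality of $X_0$,

$$|X_0|\le |O_Y|+|X_0|-|Y|.$$

Thus $|O_Y|\ge|Y|$, and Hall's theorem defines $\pi$ on $X_0$.

Map each seed in $X_1$ to a cluster of $O$ that serves its vertex. These images are distinct, because the vertices are pairwise nonadjacent. They are supported in $N[Q]$, whereas every cluster in $\pi(X_0)$ meets $R$. So $\pi$ is injective. The last claim holds because supports are cliques. □

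We open a center for every seed in $X_0$, and assign the demand that these centers leave over to the paths. A path $v_1,\dots,v_q$ has the following *zones*:

$$Z_i=N[v_i]\setminus\{v_{i-1},v_{i+1}\}\quad(1\le i\le q),$$
$$Z_{i+1/2}=N[v_i]\cap N[v_{i+1}]\quad(1\le i<q).$$

Let $J_i$ be the list of zones $Z_{i-1/2},Z_i,Z_{i+1/2}$. Undefined vertices and zones are omitted, and zones with different indices are regarded as distinct. Every zone of $J_i$ is contained in $N[v_i]$. Every element of $N[Q]$ belongs to some zone.

For an integer $M\ge L$, consider the following linear program $\mathrm{LP}(M)$. It has a *length* $\ell_Z$ for each zone, a variable $A(x,Z)$ for each $x\in Z$, and a variable $A(x,c)$ for each $c\in X_0$ and each $x$ in the reach of $c$. All variables are nonnegative.

$$\begin{aligned}
\text{minimize}\quad&\textstyle\sum_Z\ell_Z\\
\text{subject to}\quad&\textstyle\sum_c A(x,c)+\sum_Z A(x,Z)=w(x)&&\text{for each }x\in S,\\
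&\textstyle\sum_xA(x,c)\le L&&\text{for each }c\in X_0,\\
&\textstyle\sum_xA(x,Z)\le\ell_Z&&\text{for each zone }Z,\\
&\textstyle\sum_{Z\in J_i}\ell_Z\ge M&&\text{for each path and each }i.
\end{aligned}$$

**Lemma 3.** *$\mathrm{LP}(M)$ has a solution of value at most $(\kappa-|X|)L+|X_1|M$.*

*Proof.* Let $O$ be a minimum cover of $S$, and take $\pi$ from Lemma 2. Define

$$z_1=\sum_{c\in X_0}c,\qquad z_2=\sum_{c\in X_0}\pi(c).$$

Here $z_1$ is $w$ on $R$ and zero elsewhere, and $z_2\le w$.

Form a flow network in which element $x$ has supply $\max\{z_1(x),z_2(x)\}$. Each seed in $X_0$ accepts up to $L$ units from its reach. Sending the demand vector $c$ to each seed $c$ is a feasible flow. By Lemma 2, so is sending $\pi(c)$ to each seed $c$.

Start from the first flow and augment it to a maximum flow. An augmenting path never decreases the total amount sent by an element. The resulting vector $z$ of amounts sent therefore satisfies

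$$z_1\le z\le\max\{z_1,z_2\},\qquad |z|\ge|z_2|.\tag{2}$$

This flow defines the variables $A(x,c)$.

Let $O_Q$ consist of the clusters of $O$ that meet $Q$, and let $y$ be their sum. These clusters are supported in $N[Q]$, so none of them is in $\pi(X_0)$. Hence $z_2+y\le w$. By (2), the remaining demand $\rho=w-z-y$ is zero on $R$ and nonnegative on $N[Q]$. Furthermore,

$$|\rho|\le w(S)-|z_2|-|y|\le(\kappa-|X_0|-|O_Q|)L,\tag{3}$$

because the middle expression is the total demand of the clusters of $O$ outside $\pi(X_0)\cup O_Q$.

Starting with all lengths equal to zero, we fill the zones in three steps.

1. By Lemma 1, each cluster in $O_Q$ meets $Q$ either in one vertex $v_i$ or in two consecutive vertices $v_i,v_{i+1}$. Its support then lies in $Z_i$ or in $Z_{i+1/2}$, respectively. Assign the cluster to that zone, and increase the length of the zone by $L$. Every $v_i$ is served by some cluster, so every $J_i$ now has length at least $L$.
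2. Assign each amount $\rho(x)>0$ to a zone containing $x$, and increase its length by $\rho(x)$.
3. For each odd $i$ on each path, add $M-L$ to the length of $Z_{i+1/2}$, or of $Z_i$ if $i=q$. Every $J_i$ now has length at least $M$.

The solution is feasible. By (3), its value is

$$|O_Q|L+|\rho|+|X_1|(M-L)\le(\kappa-|X_0|)L+|X_1|(M-L),$$

which equals the claimed bound. □

To round a solution, we lay out the zones $Z_1,Z_{3/2},Z_2,\dots,Z_q$ of each path as consecutive intervals of lengths $\ell_Z$. They form the *line* $(0,T]$ of the path. The demand assigned to a zone is spread uniformly over its interval, so its density is at most one. A *window* is an interval $(\alpha,\beta]$ of the line of length at most $M$. It carries demand at most $M$.

**Lemma 4.** *For every window there is a site $f$ with the following property: each zone met by the window belongs to some $J_i$ with $d(f,v_i)\le r$. In particular, all demand in the window is within distance $3r$ of $f$. This remains true if $J_q$ has length less than $M$.*

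*Proof.* Let $J_i$ occupy $(a_i,b_i]$. Then $a_1=0$, $b_q=T$, and $a_i\le a_{i+1}\le b_i$. Given a window $(\alpha,\beta]$, let $j$ be the largest index with $a_j\le\alpha$.

If $j=q$, the window lies in $J_q$, and we take any site within distance $r$ of $v_q$.

Otherwise, we claim that $b_{j+1}\ge\beta$. This is clear if $j+1=q$. If $j+1<q$, then

$$b_{j+1}\ge a_{j+1}+M>\alpha+M\ge\beta.$$

So the window lies in $J_j\cup J_{j+1}$. Since $v_j$ and $v_{j+1}$ are adjacent, some site is within distance $r$ of both, and we take this site. The distance bound follows from (1). □

---

**Algorithm 2** Path Rounding

**Input:** The paths of Algorithm 1, the seeds, and an integer $M\ge L$
**Output:** A clustering with capacity $M$

1. Compute an optimal solution of $\mathrm{LP}(M)$.
2. For each $c\in X_0$, open a center at $f(c)$ and give it the demand $A(\cdot,c)$.
3. Cut each line into windows of length $M$, except that the last may be shorter.
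4. For each window, open a center at the site from Lemma 4 and give it the demand of the window.
5. Make the assignment integral by a flow computation, and **return** the clustering.

---

The cost of this clustering is at most $3r$. A line of length $T$ produces $\lceil T/M\rceil$ windows. By Lemma 3, the number of centers is therefore at most

$$|X_0|+\frac1M\sum_Z\ell_Z+p\ \le\ |X|+\frac LM(\kappa-|X|)+p.\tag{4}$$

**Theorem 1.** *For every $\varepsilon\in(0,1]$, a clustering with at most $(1+\varepsilon)k$ centers, capacity $L$, and cost at most $3\,\mathrm{OPT}$ can be computed in time $n^{O(1/\varepsilon)}$.*

*Proof.* Run Algorithms 1 and 2 with $t=\lceil1/\varepsilon\rceil$ and $M=L$. By (4) and Lemma 1, at most $\kappa+p\le(1+\varepsilon)\kappa$ centers are opened. □

The standard reduction for $k$-supplier (see [14]) shows that the factor cannot be lowered. We include it to verify that it tolerates violations.

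**Theorem 2.** *Let $\lambda\ge1$ be a constant. Unless P = NP, no polynomial-time algorithm for the supplier version achieves a factor less than 3 with $\lambda k$ centers, even if it may ignore the capacities.*

*Proof.* Given a set cover instance, let $S$ be its ground set, with unit demands. Let $F$ be its family of sets, and put $L=|S|$. The distance between an element and a set is 1 if the set contains the element, and 3 otherwise. All other distances between distinct points are 2. This is a metric.

If $k$ sets cover $S$, then $\mathrm{OPT}=1$, so the algorithm returns a set cover of size at most $\lambda k$. Trying all values of $k$ gives a $\lambda$-approximation for set cover. This is NP-hard for every constant $\lambda$ [9]. □

## 4 Balanced Clustering with $k$ Centers

Suppose that $M>L$. If $|X|$ is noticeably smaller than $\kappa$, the saving in (4) pays for the $p$ extra centers. If $|X|$ is close to $\kappa$, the seeds have more capacity than the total demand. In that case, the next lemma lets us settle a part of the input at no loss.

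**Lemma 5.** *If $|X|M>w(S)$, then we can find in polynomial time a nonempty set $Y\subseteq X$ with the following properties, where $B$ is the union of the reaches of the seeds in $Y$:*

- *Centers of capacity $M$ at the sites $f(c)$, $c\in Y$, can serve all demand of $B$ within distance $3r$.*
- *$\kappa(S\setminus B)\le\kappa(S)-|Y|$.*

*Proof.* Compute a maximum flow in which element $x$ has supply $w(x)$, and each seed accepts up to $M$ units from its reach. Some seed $c_0$ is not saturated. Start with $Y=\{c_0\}$, and repeatedly add any seed that receives flow from an element in the reach of a member of $Y$.

If an element of $B$ had unsent supply, shifting flow along the chain of additions back to $c_0$ would increase the flow. So all demand of $B$ is sent. By construction, it is sent to $Y$. This proves the first property.

For the second, apply Lemma 2 to a minimum cover $O$ of $S$. The $|Y|$ clusters in $\pi(Y)$ are supported in $B$, so they disappear when $O$ is restricted to $S\setminus B$. □

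---

**Algorithm 3** Reduction

**Input:** The instance, and integers $t\ge1$ and $M\ge L$
**Output:** Some opened centers, and a remaining instance with its paths and seeds

1. Run Algorithm 1 on the current set $S$, and compute $X$.
2. **if** $|X|M\le w(S)$ **then return**.
3. Find $Y$ and $B$ by Lemma 5, and serve $B$ by opening the sites of $Y$.
4. Replace $S$ by $S\setminus B$, keep $F$ unchanged, and go to line 1.

---

Each repetition removes at least one element. It also decreases $\kappa$ by at least the number of centers it opens. In the next two proofs, $S$, $\kappa$, $X$ and $p$ refer to the remaining instance, and it suffices to serve this instance with at most $\kappa$ centers.

**Theorem 3.** *For every $\varepsilon\in(0,1]$, a clustering with at most $k$ centers, capacity $\lceil(1+\varepsilon)L\rceil$, and cost at most $3\,\mathrm{OPT}$ can be computed in time $n^{O(1/\varepsilon^2)}$.*

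*Proof.* Let $M=\lceil(1+\varepsilon)L\rceil$, $t=\lceil4/\varepsilon^2\rceil$, and $\gamma=1-L/M\ge\varepsilon/2$. Run Algorithm 3, followed by Algorithm 2. In the remaining instance,

$$|X|\le w(S)/M\le\kappa L/M=(1-\gamma)\kappa.$$

By (4) and Lemma 1, the number of centers opened by Algorithm 2 is at most

$$\kappa-\gamma(\kappa-|X|)+p\ \le\ \kappa-\gamma^2\kappa+\kappa/t\ \le\ \kappa.\qquad\square$$

We now allow no violation at all. Instead of rounding up each line, we pass its remainder to an earlier path. Since there are few paths, little demand is moved.

**Theorem 4.** *For every $\varepsilon\in(0,1]$, we can compute in time $n^{O(1/\varepsilon)}$ a clustering with at most $k$ centers, capacity $L$, and cost at most $7\,\mathrm{OPT}$, in which at least a $1-\varepsilon$ fraction of the demand is served within distance $3\,\mathrm{OPT}$.*

*Proof.* Run Algorithm 3 with $M=L$ and $t=\lceil9/\varepsilon\rceil$. Let $W$ be the total demand of the remaining instance. Then $p\le|X|\le W/L$.

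*Case 1: $3pL>\varepsilon W$.* The program $\mathrm{LP}(L)$ has a solution of value at most $W+|X_1|L$. To obtain it, serve $R$ by $X_0$, put every other element in a zone containing it, and make each length equal to the assigned demand. Then add $L$ to each zone named in step 3 of the proof of Lemma 3.

Hence Algorithm 2 serves everything within distance $3r$, and the number of its centers is at most

$$|X|+W/L+p\le3W/L<9p/\varepsilon\le tp\le\kappa.$$

*Case 2: $3pL\le\varepsilon W$.* Compute an optimal solution of $\mathrm{LP}(L)$, and open the centers of $X_0$ as before. We change only the way the lines are cut.

Consider a path that is not the first one recorded in its component of $G$. By line 3 of Algorithm 1, its first vertex $v_1$ is adjacent to an element of $N[u]$, for some vertex $u$ of an earlier path. Fix such a $u$ as the *parent* of the path. All of $N[v_1]$ is within distance $6r$ of $u$.

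Divide each path into the pairs $\{v_1,v_2\},\{v_3,v_4\},\dots$, where the last pair may have a single vertex. Mark every pair that contains a parent, and cut the paths immediately before and after each marked pair. This produces at most $3p$ *pieces*.

A piece $v_i,\dots,v_j$ owns the part of the line formed by $Z_{i-1/2},Z_i,\dots,Z_j$. Either $j>i$ or $v_j$ ends the path, so this part begins with all of $J_i$.

The *predecessor* of a piece is the previous piece of its path. For the first piece of a path, it is the marked pair containing the parent, if there is one. In each component of $G$ that contains a path, the pieces thus form one rooted tree.

Process each tree from the leaves to the root. A piece first appends all segments it has received to the end of its own part. Let $T$ be the resulting length.

- A non-root piece sends its initial segment of length $T-L\lfloor T/L\rfloor$ to its predecessor. It cuts the rest into windows of length exactly $L$.
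- The root cuts its part into $\lceil T/L\rceil$ windows.

A segment that is sent has length less than $L$, so it lies in the initial $J_i$ of its piece. In particular, no demand is sent twice, and the total demand sent is at most $3pL\le\varepsilon W$.

We next choose the sites. For a marked pair, every window uses a site within distance $r$ of each vertex of the pair. The pair's own demand is within distance $3r$ of this site. Demand from the next piece of the same path is within distance $5r$. Demand from another path is within distance $6r+r=7r$.

An unmarked piece $v_i,\dots,v_j$ receives a segment only from the next piece of its path. Regard this segment as a part of $Z_j$, and choose the sites by the argument of Lemma 4. That argument applies because $J_i,\dots,J_{j-1}$ are intact. A window meeting $Z_j$ gets a site within distance $r$ of $v_j$. The received demand lies in $N[v_{j+1}]$, so it is within distance $5r$ of this site. The piece's own demand is served within distance $3r$.

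It remains to count the centers. The linear program splits into independent programs, one for each component $K$ of $G$, and the proof of Lemma 3 applies to each of them. If $s_K$ seeds of $X_0$ lie in $K$, the lines in $K$ therefore have total length $T_K\le(\kappa(K)-s_K)L$. All windows in $K$, except possibly one, have length $L$. Hence the number of centers in $K$ is

$$s_K+\lceil T_K/L\rceil\le\kappa(K).$$

Summing over the components gives at most $\kappa$ centers.

Finally, compute an integral minimum-cost flow on the element–center pairs at distance at most $7r$. Charge one per unit on pairs at distance more than $3r$, and zero on the others. Our fractional assignment has charge at most $\varepsilon W$, so the integral one does too. □

## 5 Hard Capacities and Distributed Data

In the classical hard-capacitated $k$-center problem, $F=S$, all demands are one, and the centers must be distinct.

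**Theorem 5.** *For every fixed $\varepsilon\in(0,1]$, $k$-center with uniform hard capacities has a polynomial-time 4-approximation with at most $(1+\varepsilon)k$ centers of capacity $L$. It also has one with at most $k$ centers of capacity $\lceil(1+\varepsilon)L\rceil$.*

*Proof.* The hard optimum is at least the soft optimum. It thus suffices to obtain distinct centers and cost $4r$, without increasing the number of centers in Theorems 1 and 3.

If $L\le2$, a minimum cover of $S$ is found directly, using a maximum matching of $G$ when $L=2$. Opening one member of each cluster gives cost at most $2r$. So assume $M\ge L\ge3$.

The seeds have disjoint supports, since the demands are one. Whenever a seed is opened, we place its center at a member of its support. This point is within distance $4r$ of the whole reach. Points used by Algorithm 3 are then deleted from $S$, and those used for the final $X_0$ lie in $R$. It remains to place the centers of the windows at distinct points of $N[Q]$.

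On each path, merge $Z_{i-1/2}$ and $Z_i$ into *group* $i$, with length $g_i$ and assigned demand $h_i\le g_i$. This group lies in $N[v_i]$, and contains no vertex of $Q$ other than $v_{i-1}$ and $v_i$. The constraint on $J_i$ gives $g_i+g_{i+1}\ge M$ for $i<q$. Shrink each length to

$$g_i'=\max\{h_i,\min\{g_i,M\}\}\le g_i.$$

We still have $g'_i\ge h_i$ and $g'_i+g'_{i+1}\ge M$. Lay out the groups as consecutive intervals $(e_{i-1},e_i]$ of these lengths, spread their demand uniformly, and cut the line as in Algorithm 2.

Suppose that a window contains an endpoint $e_i$. Take the largest such $i$, and place the center at $v_i$. Since two consecutive groups have total length at least $M$, the window meets only groups $i-1$, $i$ and $i+1$. Its demand is therefore within distance $4r$ of $v_i$. Different windows get different vertices.

Every other window has length $M$, lies in one group, and misses the right endpoint of that group. If group $i$ contains $s_i\ge1$ such windows, then $g'_i>s_iM$, which forces $g_i'=h_i$. So the group receives at least $s_iM-2\ge s_i$ units of demand from $N[v_i]\setminus Q$.

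Each element contributes at most one unit over all groups of all paths. By Hall's theorem, we can therefore choose $s_i$ elements of $N[v_i]\setminus Q$ for each group, with all chosen elements distinct. Each is within distance $4r$ of all of $N[v_i]$, and we place the remaining centers there. □

Finally, we return to the distributed setting of [17], where $F=S$ and the elements are partitioned arbitrarily among $m$ machines.

**Corollary 1.** *In metric spaces of bounded doubling dimension, weighted balanced $k$-center has a deterministic constant-round $(3+\varepsilon)$-approximation with $mk\cdot\mathrm{poly}(1/\varepsilon)$ words of communication. It uses either $(1+\varepsilon)k$ centers of capacity $L$, or $k$ centers of capacity $\lceil(1+\varepsilon)L\rceil$.*

*Proof.* By [17, Theorem 4 and inequality (8)], for any $\delta>0$ each machine can map its elements to $k\cdot\mathrm{poly}(1/\delta)$ of them, moving each element by at most $\delta\,\mathrm{OPT}$. The machines send these representatives, with their accumulated demands, to one machine.

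Moving the elements and the centers of an optimal solution to their representatives shows that the collected instance has optimum at most $(1+2\delta)\mathrm{OPT}$. Apply Theorem 1 or Theorem 3 to it. After cancelling cycles, the assignment is supported on a forest, so it can be sent back within the same communication bound. The final cost is at most $(3(1+2\delta)+\delta)\mathrm{OPT}$. Take $\delta=\varepsilon/7$. □

## 6 Conclusion

We showed that weighted balanced $k$-center and $k$-supplier can be approximated within a factor of 3 in every metric space, given an arbitrarily small surplus of centers or of capacity. For the supplier version, this factor is optimal. Three questions remain open: whether the surplus can be removed entirely, whether the factor 2 is attainable for $k$-center with such a surplus, and whether path separators can also handle non-uniform capacities.

## References

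1. H.-C. An, A. Bhaskara, C. Chekuri, S. Gupta, V. Madan, and O. Svensson. Centrality of trees for capacitated $k$-center. *Math. Program.*, 154:29–53, 2015. See also arXiv:1304.2983.
2. G. Bacsó, D. Lokshtanov, D. Marx, M. Pilipczuk, Z. Tuza, and E. J. van Leeuwen. Subexponential-time algorithms for maximum independent set in $P_t$-free and broom-free graphs. *Algorithmica*, 81:421–438, 2019.
3. J. Bar-Ilan, G. Kortsarz, and D. Peleg. How to allocate network centers. *J. Algorithms*, 15(3):385–415, 1993.
4. M. Bateni, A. Bhaskara, S. Lattanzi, and V. Mirrokni. Distributed balanced clustering via mapping coresets. In *Proc. NIPS*, pages 2591–2599, 2014.
5. J. Byrka, B. Rybicki, and S. Uniyal. An approximation algorithm for uniform capacitated $k$-median problem with $1+\epsilon$ capacity violation. In *Proc. IPCO*, 2016.
6. K. Cheng, G. Mo, and H. Ding. Constant-factor approximation for capacitated clustering in low dimension with $(1+\varepsilon)k$ centers. arXiv:2610.40625, 2026.
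7. H. Dai and S. Li. Simpler algorithms for capacitated $k$-median with $(1+\epsilon)$-violations using new inequalities. arXiv:2610.23348, 2026.
8. M. Cygan, M. Hajiaghayi, and S. Khuller. LP rounding for $k$-centers with non-uniform hard capacities. In *Proc. FOCS*, pages 273–282, 2012.
9. I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proc. STOC*, pages 624–633, 2014.
10. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 38:293–306, 1985.
11. D. Goyal and R. Jaiswal. Tight FPT approximation for constrained $k$-center and $k$-supplier. *Theoret. Comput. Sci.*, 940:190–208, 2023.
12. A. Gyárfás. Problems from the world surrounding perfect graphs. *Zastos. Mat.*, 19:413–441, 1987.
13. D. S. Hochbaum and D. B. Shmoys. A best possible heuristic for the $k$-center problem. *Math. Oper. Res.*, 10(2):180–184, 1985.
14. D. S. Hochbaum and D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *J. ACM*, 33(3):533–550, 1986.
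15. S. Khuller and Y. J. Sussmann. The capacitated $k$-center problem. *SIAM J. Discrete Math.*, 13(3):403–418, 2000. Preliminary version in *Proc. ESA*, 1996.
16. S. Li. On uniform capacitated $k$-median beyond the natural LP relaxation. In *Proc. SODA*, 2015.
17. K. Mirjalali and H. Zarrabi-Zadeh. Improved algorithms for distributed balanced clustering. In *Proc. Topics in Theoretical Computer Science*, 2020.
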